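\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\hat{\mathcal{R}}_n}
\newcommand{\hcE}{\hat{\mathcal{E}}_n}
\newcommand{\tf}{\tilde f}
\newcommand{\dist}{\operatorname{dist}}

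\title{Gradient Descent on Deep Networks with Skip-connections\\ Learns beyond Kernels and Two-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E, Ma, Wang and Wu showed that a deep narrow network with skip-connections, trained by gradient descent (GD), behaves like a random feature model. They left open whether such networks have a non-trivial regime of implicit regularization. We show that they do, and that it is reached by changing their initialization in a $d^{-2}$ fraction of the layers, where $d$ is the input dimension. All parameters are trained together, with one learning rate and no penalty. For every fixed accuracy, GD then learns every single-index function with an unknown monotone Lipschitz link from $O(d\ln d)$ samples, assuming only a fourth moment bound on the inputs. With suitable features and spherical inputs, it learns such links composed with polynomials of degree $k$ from $O(d^k\ln d)$ samples. The depth and the number of steps are polynomial in $d$, with exponents independent of the accuracy. No kernel method has such a guarantee for $k=1$, and no two-layer network has one for $k=2$. The results also hold for ResNets with a rescaled input, and they tolerate noise and misspecification. The inner weights remain effectively frozen, so the gain comes from composition alone.
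\end{abstract}

\section{Introduction}

We study two questions about very deep networks of fixed width that are trained by unmodified gradient descent (GD). Unmodified means that all parameters are updated simultaneously, with one learning rate and without penalty, injected noise or projection.
\begin{enumerate}
\item Is there a regime in which GD generalizes better than every random feature model?
\item Can GD efficiently learn functions that a two-layer network cannot efficiently represent?
\end{enumerate}
We answer both questions affirmatively, for the skip-connection model of E, Ma, Wang and Wu \cite{EMWW} and for a ResNet. The answers rest on an optimization estimate that holds for arbitrary labels. In a random feature model, GD makes the residual almost orthogonal to the functions $\phi(x)$ of a reproducing kernel Hilbert space (RKHS). In the deep network, it makes the residual almost orthogonal to functions $\phi(x,f(x))$ that also depend on the network's own output $f$. As a consequence, the network can learn a monotone function of an RKHS function with the same dependence on the dimension as is needed for the RKHS function alone.

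Kernel and random feature methods cannot learn even a single neuron efficiently in high dimension \cite{YS,GMMM}, and much work has gone into proving that neural networks do better. For two-layer networks, most results train the layers in stages and assume Gaussian or Boolean inputs \cite{ABM,BBSS,DLS}. Nearly unmodified algorithms have been analyzed for particular targets, such as quartic single-index functions \cite{Mahankali} and XOR \cite{Glasgow}.

For deeper networks, \cite{AL19,AL23} treat hierarchical targets whose higher levels have small amplitude. Radial targets are learned in \cite{SL,RZG}, with frozen layers or modified dynamics. The results closest to ours in scope are \cite{NDL,WNL}. In particular, \cite{WNL} learns a polynomial link composed with a structured polynomial of degree $k$ from $\tilde O(d^k)$ Gaussian samples, by training a three-layer network layer by layer with weight decay. Recent results on deeper hierarchies \cite{Dandi,Daniely26,RWL} also use layerwise training, and \cite{RWL} names end-to-end training as an open direction. A network with a specially programmed initialization can emulate other algorithms \cite{AS}, whereas our layers are independent and identically distributed. Finally, the large-depth limit of end-to-end training is identified in \cite{Chizat}, and local convergence for residual blocks in an RKHS is proved in \cite{BPV}. These two works do not give a statistical advantage over kernels.

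\subsection{The motivation}

In the network of \cite{EMWW}, the weights inside the activation function hardly move. If they are frozen, the network reduces to
\begin{equation}\label{eq:intro}
y^{(l+1)}=y^{(l)}+a^{(l)}\sigma(b_l\cdot x+r_l\,y^{(l)}),\qquad f(x)=y^{(L+1)}.
\end{equation}
The initialization of \cite{EMWW} has $r_l=0$. Then \eqref{eq:intro} is linear in the $a^{(l)}$ and is a random feature model. For ResNets, the same paper observes numerically that GD stays close to a ``compositional random feature model'' with frozen inner weights. It ends by noting that non-trivial regimes of implicit regularization are not excluded, but would be hard to find.

Our starting point is that frozen inner weights do not force linearity. If some $r_l$ are non-zero, the last layers of \eqref{eq:intro} read a quantity close to $f(x)$, and their gradient measures the correlation of the residual with functions of $f(x)$. To see why this helps, let $f^*=\psi\circ h$, where $\psi$ is an increasing $1$-Lipschitz bijection of $\RR$. Then, pointwise,
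\begin{equation}\label{eq:isotron}
(f-f^*)\,\big(\psi^{-1}(f)-h\big)\ \ge\ (f-f^*)^2 .
\end{equation}
A residual orthogonal to both $h$ and $\psi^{-1}(f)$ must therefore vanish. The function $\psi\circ h$ may be very far from the RKHS, but $\psi^{-1}$ is a function of only one variable.

This principle underlies the Isotron algorithm \cite{KS,KKKS}. Its formulation through (multi)calibration \cite{HKRR} is due to \cite{GGKS}. Those algorithms enforce calibration by a separate step. That training a deep network might enforce it automatically was suggested as a heuristic in \cite{BGHN}. We have to prove this for the non-convex GD dynamics, and to do so with constants independent of the dimension.

\subsection{Our contribution}

\begin{itemize}
\item We prove a dimension-free bound on a kernel calibration error along the GD path, for arbitrary labels (Theorem~\ref{thm:opt}). It does not involve the smallest eigenvalue of a Gram matrix, and the required depth does not grow with the sample size.

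\item Our main result is that early-stopped GD learns functions $\psi\circ h$, with $\psi$ an unknown monotone link and $h$ in an RKHS ball. The sample size is nearly linear in the effective dimension of the kernel (Theorem~\ref{thm:gen}). This gives $O(d\ln d)$ samples for single-index functions and $O(d^k\ln d)$ for polynomials $h$ of degree $k$. With vector outputs, the result covers label hierarchies with any fixed number of labels.

\item These classes are out of reach of all kernel methods for $k=1$, and of all two-layer networks for $k=2$ (Proposition~\ref{prop:lower}). To our knowledge, no such depth separation has previously been published for unmodified GD from an i.i.d.\ initialization.
\end{itemize}

The results concern the dependence on the dimension. Our constants are at least doubly exponential in the inverse accuracy. In this respect \cite{WNL,Daniely26} are stronger, and they also allow certain non-monotone scalar links and a growing number of labels, respectively. Our activation is smooth, and for $k\ge2$ it is adapted to $k$ and $d$.

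There are two main ingredients. The first is a lower bound on the gradient that uses only a short window of final layers. Over the whole depth, the stability constants grow exponentially with the distance travelled by GD. On the window they are bounded, and the price is only the first power of that distance. Bounds of this order for end-point maps are familiar in control theory \cite{Chitour,GS}. The second ingredient is to make the layers that read the output so rare that they learn at the same speed as the leading modes of the kernel. The window estimate then depends on the operator norm of the kernel and not on its trace, which removes the dimension.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The average over the training set is $\hE$, and $\|v\|_n^2=\hE\|v\|^2$. The number $B\ge1$ is a common bound for the constants in our assumptions. Unless stated otherwise, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $B$.

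\subsection{Problem setup}

The data $(x_i,y_i)\in\Sph^{d-1}\times\RR^q$, $i\le n$, are i.i.d., and the inputs have law $\rho$. The target function is $f^*(x)=\EE[y\,|\,x]$. The empirical and population risks are
\[
\hR(\Theta)=\tfrac12\|f(\cdot;\Theta)-y\|_n^2,\qquad
\cR(\Theta)=\tfrac12\|f(\cdot;\Theta)-f^*\|_{L^2(\rho)}^2 .
\]

\subsubsection*{Deep neural networks with skip-connections}

Each layer has one neuron. The activation $\sigma$ is $C^2$, with $|\sigma(0)|,\|\sigma'\|_\infty,\|\sigma''\|_\infty\le B$. Put $\bar x=(x,1)$, $z^{(1)}=s\bar x\in\RR^{d+1}$ and $y^{(1)}=0\in\RR^q$. For $l=1,\dots,L$, let
\[
g^{(l)}=\sigma\big(b^{(l)}\cdot z^{(l)}+r^{(l)}\cdot y^{(l)}\big),\qquad
y^{(l+1)}=y^{(l)}+a^{(l)}g^{(l)},\qquad f(x;\Theta)=y^{(L+1)}.
\]
We treat two rules for $z$ simultaneously:
\begin{align}
z^{(l+1)}&=z^{(1)}+c^{(l)}g^{(l)}, & s&=1, \tag{S}\\
z^{(l+1)}&=z^{(l)}+c^{(l)}g^{(l)}, & s&=L^{1/4}. \tag{R}
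\end{align}
For $q=1$, model (S) is the network of \cite{EMWW} applied to the input $\bar x$. Model (R) is an ordinary ResNet with a rescaled input. The parameters are $\Theta=\{a^{(l)},b^{(l)},c^{(l)},r^{(l)}\}_{l\le L}$.

\subsubsection*{Gradient descent}

Given a number $\lambda\in(0,1]$, specified below, we consider
\begin{equation}\label{eq:gd}
\frac{d\Theta_t}{dt}=-\mu^2\nabla_\Theta\hR(\Theta_t),\qquad \mu=(L\lambda)^{-1/2}.
\end{equation}
The factor $\mu^2$ only fixes the unit of time. Discrete steps are treated in Section~\ref{sec:discrete}.

\paragraph*{Initialization}
Let $w_l=(b_l,r_l)$ be i.i.d.\ samples from a law $\pi$ on $\RR^{d+1}\times\RR^q$ with finite fourth moment. We start from
\[
a^{(l)}=0,\qquad c^{(l)}=0,\qquad b^{(l)}=b_l/s,\qquad r^{(l)}=r_l .
\]
For $w=(b,r)$ we write $\sigma_w(x,u)=\sigma(b\cdot\bar x+r\cdot u)$. We set
\[
P=\max\{\lambda^{-1},(\EE_\pi\|w\|^4)^{1/4}\}.
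\]

\subsection{Assumptions on the input data}

Let $K_{ij}=\frac1n\EE_\pi[\sigma_w(x_i,0)\sigma_w(x_j,0)]$. The optimization result needs only upper bounds.

\begin{assumption}\label{as:opt}
$\lambda_{\max}(K)\le B\lambda$, \ $\EE_\pi\|r\|^2\le B\lambda$, \ and \ $\|y\|_n^2\le B$.
\end{assumption}

For generalization we start from an ordinary random feature model. Let $\pi_0$ be a law on $\RR^{d+1}$, and let $k_0(x,x')=\EE_{\pi_0}[\sigma(b\cdot\bar x)\sigma(b\cdot\bar x')]$. Its RKHS $\cH_0$ consists of the functions $h(x)=\EE_{\pi_0}[a(b)\sigma(b\cdot\bar x)]$, and $\|h\|_{\cH_0}$ is the least $L^2(\pi_0)$ norm of such a coefficient $a$. We use the same notation for $\RR^q$-valued $a$ and $h$.

\begin{assumption}\label{as:feat}
We have $\lambda\le1/2$, and for some $N\ge2$,
\[
\|h\|_{L^4(\rho)}\le B\sqrt\lambda\,\|h\|_{\cH_0}\quad\text{for all }h\in\cH_0,
\qquad \sup_x k_0(x,x)\le N\lambda .
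\]
The initialization is
\begin{equation}\label{eq:mix}
\pi=(1-\lambda)\,\pi_0\otimes\delta_0+\lambda\,\pi_1 ,
\end{equation}
where under $\pi_1$ we have $b=(0,\dots,0,\beta)$ and $(\beta,r)\sim\mathcal N(0,I_{q+1})$.
\end{assumption}

Thus $\lambda$ is the scale of the leading eigenvalues of $k_0$, and $N$ is an effective dimension. A fraction $\lambda$ of the layers read the running output, and the others are ordinary random features. The $L^4$ bound for scalar $h$ implies the same bound for vector-valued $h$.

\section{The main results}

We measure the progress of GD by the following quantity:
\begin{equation}\label{eq:cal}
\cC(f)^2=\frac1\lambda\,\EE_{w\sim\pi}\Big\|\hE\big[(f(x)-y)\,\sigma_w(x,f(x))\big]\Big\|^2 .
\end{equation}
It is a kernel version of the multicalibration error. If $\phi(x,u)=\EE_\pi[a(w)\sigma_w(x,u)]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
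\big|\hE[(f(x)-y)\cdot\phi(x,f(x))]\big|\le \sqrt\lambda\,\|a\|_{L^2(\pi)}\,\cC(f).
\end{equation}
In what follows, $c_0$ is an absolute constant.

\begin{theorem}[Optimization]\label{thm:opt}
Suppose that Assumption~\ref{as:opt} holds. Let $T\ge2$, $\delta\in(0,1)$ and $L\ge C(B,T,\delta)P^{c_0}$. Then, with probability at least $1-\delta$ over the initialization,
\[
\int_0^T\frac{\cC(f(\cdot;\Theta_t))^4}{1+t}\,dt\lesssim1 .
\]
In particular, $\min_{t\le T}\cC(f(\cdot;\Theta_t))\lesssim(\ln T)^{-1/4}$.
\end{theorem}

We next describe the functions that are learned.

\begin{definition}
A \emph{link} is a map $\psi:\RR^q\to\RR^q$ with $\|\psi(0)\|\le B$ and
\[
(\psi(t)-\psi(t'))\cdot(t-t')\ge\|\psi(t)-\psi(t')\|^2\qquad\text{for all }t,t' .
\]
Let $\cF$ be the set of functions $\psi\circ h$, where $\psi$ is a link and $\sqrt\lambda\,\|h\|_{\cH_0}\le B$.
\end{definition}

For $q=1$, the inequality says that $\psi$ is non-decreasing and $1$-Lipschitz. For $q>1$, after enlarging $B$, the class contains all hierarchies
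\begin{equation}\label{eq:hier}
f_j=\psi_j\big(h_j(x)+\chi_j(f_1,\dots,f_{j-1})\big),\qquad j=1,\dots,q .
\end{equation}
Here the $\psi_j$ are scalar links, and the $\chi_j$ are arbitrary $B$-Lipschitz functions with $|\chi_j(0)|\le B$ (Appendix~\ref{app:examples}).

\begin{assumption}\label{as:target}
We have $\|f^*\|_{L^4(\rho)}\le B$, and $\|y-f^*(x)\|\le B$ almost surely. The activation is not affine, and $\sigma(z)-\sigma(-z)-z$ is bounded.
\end{assumption}

\begin{theorem}[Generalization]\label{thm:gen}
Suppose that Assumptions~\ref{as:feat} and~\ref{as:target} hold, and let $\varepsilon,\delta\in(0,1)$. There are $T$ and $C$, depending only on $\varepsilon,\delta,B,q,\sigma$, with the following property. If
\[
n\ge CN\ln N,\qquad L\ge CP^{c_0},
\]
then with probability at least $1-\delta$ over the data and the initialization,
\[
\cR(\Theta_T)\le\varepsilon+C_1\dist_{L^2(\rho)}(f^*,\cF),
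\]
where $C_1$ depends only on $B,q,\delta$.
\end{theorem}

Neither the initialization nor the stopping time depends on $\psi$ or $h$. There is no upper bound on $L$, so the network may be arbitrarily over-parametrized. The misspecification term has the same form as for the dedicated algorithm of \cite{GGKS}.

In the two corollaries, the noise is bounded by $B$ and the constants do not depend on $d$.

\begin{corollary}[Index models]\label{cor:index}
Let $d\ge2$. Let $\sigma$ be non-affine, with $\sigma(0)=0$ and $\sigma(z)-\sigma(-z)=z$; examples are GELU and SiLU. In \eqref{eq:mix}, take $\pi_0$ uniform on $\Sph^{d-1}\times\{0\}$ and $\lambda=d^{-2}$. Assume that $\|\sqrt d\,\theta\cdot x\|_{L^4(\rho)}\le B$ for all unit vectors $\theta$, and that
\[
f^*(x)=\psi(\sqrt d\,Wx),\qquad \|W\|_F\le B,
\]
for some link $\psi$. If $n\ge Cd\ln d$ and $L\ge Cd^{2c_0}$, then $\cR(\Theta_T)\le\varepsilon$ with probability at least $1-\delta$.
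\end{corollary}

For model (S), each layer here has exactly the initialization of \cite{EMWW} with probability $1-d^{-2}$.

\begin{corollary}[Polynomial features]\label{cor:poly}
Fix $k\ge1$, and let $\rho$ be uniform on $\Sph^{d-1}$ with $d\ge d_0(k)$. Take $\pi_0$ uniform on $\sqrt d\,\Sph^{d-1}\times\{0\}$ and $\lambda=d^{-k}$. There is an activation $\sigma_{k,d}$, equal to the softplus outside an interval depending only on $k$, for which the following holds. Let $f^*=\psi\circ h$, where $\psi$ is any link and $h$ is any polynomial of degree at most $k$ with $\|h\|_{L^2(\rho)}\le B$. If $n\ge Cd^k\ln d$ and $L\ge Cd^{kc_0}$, then $\cR(\Theta_T)\le\varepsilon$ with probability at least $1-\delta$.
\end{corollary}

For uniform inputs, these sample sizes are optimal in $d$ up to the logarithm, since the identity link already gives a linear problem of dimension $d$, or of order $d^k$. The next statement shows what simpler models can do. Its proof follows the dimension argument for kernels (see \cite{KMS}) and Daniely's argument for two-layer networks \cite{Daniely17}, both phrased in terms of rank.

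\begin{proposition}[Lower bounds]\label{prop:lower}
For every $p\ge1$ there is $\varepsilon_p>0$ such that the following hold for uniform inputs and all large $d$.
\begin{enumerate}
\item[(a)] Let $f_\theta(x)=(\sqrt d\,\theta\cdot x)_+$, with $\theta$ uniform on $\Sph^{d-1}$. Every subspace $V\subset L^2(\Sph^{d-1})$ of dimension at most $d^p$ satisfies $\EE_\theta\dist(f_\theta,V)^2\ge\varepsilon_p$.
\item[(b)] On $\Sph^{2d-1}$, let $f^*(x)=\big(2\sqrt d\sum_{i\le d}x_ix_{d+i}\big)_+$. Every two-layer network with at most $d^p$ neurons, with any weights and any continuous activation, has squared $L^2$ error at least $\varepsilon_p$.
\end{enumerate}
\end{proposition}

A kernel method with $n$ samples, or a random feature model with $n$ features, returns a function in a space of dimension at most $n$ that does not depend on the labels. By (a), the exponent of $d$ in its cost must grow without bound as the accuracy improves. By (b), the same is true of the size of a two-layer network, however it is trained. Corollaries~\ref{cor:index} and~\ref{cor:poly} learn these two targets with fixed exponents.

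\section{Landscape around the initialization}\label{sec:land}

In this section Assumption~\ref{as:opt} holds, and $A\ge1$ and $\delta$ are fixed. The letter $Q$ denotes a quantity $CP^c$, where $c$ is absolute and $C$ depends only on $A,B,\delta$. It may change from line to line. We always assume $L\ge Q$ for a sufficiently large such $Q$.

\begin{definition}
Write $\Theta=\Theta_0+\mu\vartheta$, and let $\alpha=(\alpha_l)$ be the block of $\vartheta$ given by $a^{(l)}=\mu\alpha_l$. Put $\cI_A=\{\vartheta:\|\vartheta\|\le A\}$.
\end{definition}

From now on gradients are taken in $\vartheta$, so \eqref{eq:gd} reads $\dot\vartheta=-\nabla\hR$. Setting all blocks except $\alpha$ to zero gives the \emph{reference model}
\begin{equation}\label{eq:ref}
y^{(l+1)}=y^{(l)}+\mu\alpha_l\,\sigma_{w_l}(x,y^{(l)}),\qquad \tf(x;\alpha)=y^{(L+1)} .
\end{equation}
Its empirical risk is denoted by $\hcE$. We also regard $\tf$ and $\hcE$ as functions of $\vartheta$. The following lemma, proved in Appendix~\ref{app:conc}, contains all that we need from the randomness of the weights.

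\begin{lemma}\label{lem:conc}
Let $H\ge1$. With probability at least $1-\delta$, the following hold for every window $J=\{L-j+1,\dots,L\}$, $j\le L$, and all $v,v'\in\RR^{d+1+q}$ of norm at most $H$:
\begin{gather}
\sum_{l\le L}\|w_l\|^4\le QL,\qquad
\Big|\sum_{l\in J}\big(\|r_l\|^2-\EE\|r\|^2\big)\Big|\le Q\sqrt L, \label{eq:E1}\\
\Big|\sum_{l\in J}\Big(\sigma(w_l\cdot v)\sigma(w_l\cdot v')-\EE[\sigma(w\cdot v)\sigma(w\cdot v')]\Big)\Big|\le QH^2\sqrt L. \label{eq:E2}
\end{gather}
\end{lemma}

Note that $\mu\le QL^{-1/2}$, and that \eqref{eq:E1} implies $\mu^2\sum_l\|r_l\|^2\le2B$.

\subsection{Forward stability}

\begin{lemma}\label{lem:tri}
Let $M$ be strictly lower triangular. If $|u_l|\le|v_l|+B|(Mu)_l|$ for all $l$, then $\|u\|\le\sqrt2\,e^{B^2\|M\|_F^2}\|v\|$.
\end{lemma}
\begin{proof}
The sums $E_l=\sum_{j\le l}u_j^2$ satisfy $E_l\le(1+2B^2\|M_{l,:}\|^2)E_{l-1}+2v_l^2$. Iterating gives the claim.
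\end{proof}

\begin{proposition}\label{prop:forward}
Assume \eqref{eq:E1}. For all $x\in\Sph^{d-1}$ and $\vartheta\in\cI_A$, the outputs $f,\tf$ and their first two derivatives in $\vartheta$ are bounded by $Q$. Moreover,
\[
\|f-\tf\|\le QL^{-1/4},\qquad \|\nabla f-\nabla\tf\|\le QL^{-1/8}.
\]
\end{proposition}

\begin{proof}
We work on $\cI_{A+1}$. The vector $g=(g^{(l)})\in\RR^L$ solves $g=\sigma(p+Mg)$, where $p_l=s\,b^{(l)}\cdot\bar x$ and $M$ is strictly lower triangular:
\[
M_{lj}=r^{(l)}\cdot a^{(j)}+\mathbf 1_{\{j\in I_l\}}\,b^{(l)}\cdot c^{(j)},\qquad j<l .
\]
Here $I_l=\{l-1\}$ in model (S), and $I_l=\{1,\dots,l-1\}$ in model (R). The output is $f=\mu\sum_l\alpha_lg^{(l)}$. For the reference model we have $\tilde p_l=b_l\cdot\bar x$ and $\tilde M_{lj}=r_l\cdot a^{(j)}$. Therefore
\[
\|\tilde M\|_F\le\sqrt{2B}(A+1),\qquad \|p-\tilde p\|\le\sqrt2\,s\mu(A+1)\le QL^{-1/4}.
\]
The change in the $r^{(l)}$ contributes at most $\mu^2(A+1)^2$ to $\|M-\tilde M\|_F$. The terms $b^{(l)}\cdot c^{(j)}$ contribute at most $\mu(A+1)\max_l\|b^{(l)}\|$ in (S), and at most $\mu(A+1)(\sum_l\|b^{(l)}\|^2)^{1/2}$ in (R). In both cases the last factor is at most $QL^{1/4}$, by \eqref{eq:E1}. Hence $\|M-\tilde M\|_F\le QL^{-1/4}\le1$, and the constant in Lemma~\ref{lem:tri} depends only on $A$ and $B$. That lemma gives
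\[
\|g\|,\|\tilde g\|\le Q\sqrt L,\qquad
\|g-\tilde g\|\le Q\big(\|p-\tilde p\|+\|(M-\tilde M)\tilde g\|\big)\le QL^{1/4}.
\]
It follows that $\|f\|\le Q$ and $\|f-\tf\|\le QL^{-1/4}$.

Let dots denote derivatives along a unit direction in $\vartheta$, and put $m_l=1+\|w_l\|$. The $l$-th rows of $M,\dot M,\ddot M$ have norm at most $Qm_lL^{-1/2}$. Also $|\dot p_l|\le Q$ and $\ddot p=0$. Write $o=p+Mg$. From
\[
\dot g_l=\sigma'(o_l)\,(\dot p+\dot Mg+M\dot g)_l
\]
we get $|\dot g_l|\le Qm_l+B|(M\dot g)_l|$. So $\|\dot g\|\le Q\sqrt L$ and $|\dot o_l|\le Qm_l$. Next,
\[
\ddot g_l=\sigma''(o_l)\,\dot o_l^2+\sigma'(o_l)\,(\ddot Mg+2\dot M\dot g+M\ddot g)_l
\]
gives $|\ddot g_l|\le Qm_l^2+B|(M\ddot g)_l|$. So $\|\ddot g\|\le Q\sqrt L$ by \eqref{eq:E1}. Consequently $\|\dot f\|,\|\ddot f\|\le Q$. The same bounds hold for $\tf$, which is $f$ composed with an orthogonal projection.

Finally, let $\vartheta\in\cI_A$. Taylor's formula for $f-\tf$ with step $L^{-1/8}$ bounds its directional derivative by $QL^{-1/4}L^{1/8}+QL^{-1/8}$.
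\end{proof}

The proposition gives a deterministic $H\le Q$ with $\|(\bar x,\tf(x))\|\le H$ on $\cI_A$. From now on we work on the event of Lemma~\ref{lem:conc} for this $H$. This event does not depend on the data. Since $\|y\|_n^2\le B$, the proposition also gives, on $\cI_A$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
\|\nabla\hR\|+\|\nabla^2\hR\|\le Q,\\
|\hR-\hcE|+\|\nabla\hR-\nabla\hcE\|+|\cC(f)-\cC(\tf)|\le QL^{-1/8}.
\end{gathered}
\end{equation}

\subsection{Backward stability}

The constants above grow exponentially with $A$. We now obtain bounds independent of $A$ on a window of final layers. Consider the reference model at a point with $\|\alpha\|\le A$, and suppose that the residual $e=\tf-y$ satisfies $\|e\|_n\le2\sqrt B$. Then $\|\tf\|_n\lesssim1$. The back-propagated residuals are defined on the training set by
\begin{equation}\label{eq:back}
\zeta^{(L+1)}=e,\qquad
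\zeta^{(l)}=\zeta^{(l+1)}+\mu\,\sigma'(b_l\cdot\bar x+r_l\cdot y^{(l)})\,(\alpha_l\cdot\zeta^{(l+1)})\,r_l .
\end{equation}
By the chain rule, $\nabla_{\alpha_l}\hcE=\mu\hE[\zeta^{(l+1)}g^{(l)}]$.

Let $J$ consist of the last $\tau L$ layers, where $\tau\ge L^{-1/4}$. By \eqref{eq:E1},
\begin{equation}\label{eq:rwin}
\mu^2\sum_{l\in J}\|r_l\|^2\lesssim\tau,\qquad
\mu\sum_{l\in J}\|\alpha_l\|\|r_l\|\lesssim\|\alpha\|\sqrt\tau .
\end{equation}
Put $\varphi_l(x)=\sigma_{w_l}(x,\tf(x))$. Let $\Phi$ map $(v_l)_{l\in J}$, with $v_l\in\RR^q$, to the function $\mu\sum_{l\in J}v_l\varphi_l$ on the training set, with norm $\|\cdot\|_n$. Its adjoint is $\Phi^*\zeta=(\mu\hE[\zeta\varphi_l])_{l\in J}$.

\begin{lemma}\label{lem:Phi}
We have $\|\Phi\|\lesssim\sqrt\tau$, \ $\cC(\tf)\lesssim1$, \ and \ $\|\Phi^*e\|^2\ge\tau\big(\cC(\tf)^2-QL^{-1/4}\big)$.
\end{lemma}

\begin{proof}
Expanding the squares and using \eqref{eq:E2}, we obtain for every $\zeta$
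\[
\Big|\|\Phi^*\zeta\|^2-\frac\tau\lambda\,\EE_w\big\|\hE[\zeta\,\sigma_w(x,\tf)]\big\|^2\Big|
\le QL^{-1/2}\|\zeta\|_n^2\le\tau QL^{-1/4}\|\zeta\|_n^2 .
\]
Since $|\sigma_w(x,\tf)-\sigma_w(x,0)|\le B\|r\|\|\tf\|$, we also have
\[
\Big(\EE_w\big\|\hE[\zeta\,\sigma_w(x,\tf)]\big\|^2\Big)^{1/2}
\le\Big(\sqrt{\lambda_{\max}(K)}+B\sqrt{\EE\|r\|^2}\,\|\tf\|_n\Big)\|\zeta\|_n
\lesssim\sqrt\lambda\,\|\zeta\|_n .
\]
The three claims follow from these two displays.
\end{proof}

\begin{proposition}\label{prop:back}
There is $c_B>0$, depending only on $B$, such that if $\|\alpha\|\sqrt\tau\le c_B$, then
\[
\max_{l\in J}\|\zeta^{(l+1)}\|_n\lesssim1,\qquad
\sum_{l\in J}\|\zeta^{(l)}-\zeta^{(l+1)}\|_n+\max_{l\in J}\|\tf-y^{(l)}\|_n\lesssim\|\alpha\|\sqrt\tau .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:back}, $\|\zeta^{(l)}-\zeta^{(l+1)}\|_n\le B\mu\|\alpha_l\|\|r_l\|\,\|\zeta^{(l+1)}\|_n$. Together with \eqref{eq:rwin}, this gives both bounds on $\zeta$. For the remaining bound, write
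\[
\tf-y^{(l)}=\mu\sum_{j\ge l}\alpha_j\varphi_j+\mu\sum_{j\ge l}\alpha_j(g^{(j)}-\varphi_j),
\qquad |g^{(j)}-\varphi_j|\le B\|r_j\|\|\tf-y^{(j)}\| .
\]
Let $\Delta=\max_{l\in J}\|\tf-y^{(l)}\|_n$. Lemma~\ref{lem:Phi} and \eqref{eq:rwin} give $\Delta\lesssim\|\alpha\|\sqrt\tau\,(1+\Delta)$. For small $c_B$, the term containing $\Delta$ on the right can be absorbed.
\end{proof}

\subsection{Bounding the gradients}

\begin{proposition}[Lower bound]\label{prop:grad}
If $\vartheta\in\cI_A$ and $\hR\le B/2$, then
\[
\cC(f)^2\lesssim(1+\|\vartheta\|)\,\|\nabla_\alpha\hR\|+QL^{-1/8}.
\]
\end{proposition}

The implicit constant does not depend on $A$, $d$, $n$ or $\lambda$.

\begin{proof}
By Proposition~\ref{prop:forward}, $\|\tf-y\|_n\le2\sqrt B$, so the previous subsection applies. Put $\gamma=\cC(\tf)\lesssim1$ and $\varrho=1+\|\alpha\|$. By \eqref{eq:transfer}, it suffices to show that $\gamma^2\lesssim\varrho\|\nabla_\alpha\hcE\|$ whenever $\gamma^2\ge L^{-1/8}$.

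Let $\tau_*=(c\gamma/\varrho)^2$, where $c>0$ is small and depends only on $B$. As $L$ is large, $2L^{-1/4}\le\tau_*\le1$. Choose $\tau\in[\tau_*/2,\tau_*]$ with $\tau L$ an integer. Then $\varrho\sqrt\tau\le c\gamma\le c_B$. For $l\in J$,
\[
\nabla_{\alpha_l}\hcE
=\mu\hE[e\varphi_l]
+\sum_{j>l}\mu\hE\big[(\zeta^{(j)}-\zeta^{(j+1)})\varphi_l\big]
+\mu\hE\big[\zeta^{(l+1)}(g^{(l)}-\varphi_l)\big].
\]
We view each term as a vector indexed by $l\in J$.

The first is $\Phi^*e$. By Lemma~\ref{lem:Phi}, its norm is at least $\sqrt\tau\gamma/2$. The second is a sum over $j\in J$ of the vectors $\Phi^*(\zeta^{(j)}-\zeta^{(j+1)})$, each with its entries $l\ge j$ replaced by zero. By Lemma~\ref{lem:Phi} and Proposition~\ref{prop:back}, its norm is $\lesssim\varrho\tau$. The $l$-th entry of the third has norm $\lesssim\mu\|r_l\|\varrho\sqrt\tau$. By \eqref{eq:rwin}, the norm of the third is therefore also $\lesssim\varrho\tau$.

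Since $\varrho\tau\le c\gamma\sqrt\tau$, a small enough $c$ gives $\|\nabla_\alpha\hcE\|\ge\sqrt\tau\gamma/4\gtrsim\gamma^2/\varrho$.
\end{proof}

\section{Optimization}

\paragraph*{Proof of Theorem~\ref{thm:opt}}
The initial output is zero, so $\hR(\Theta_0)\le B/2$. The risk does not increase along the flow, and
\[
\int_0^t\|\nabla\hR\|^2\,dt'\le \frac B2,\qquad
\|\vartheta_t\|^2\le t\int_0^t\|\nabla\hR\|^2\,dt'\le\frac{Bt}2 .
\]
Thus the flow exists for all time, and up to time $T$ it stays in $\cI_A$ with $A=\sqrt{BT}+1$. Proposition~\ref{prop:grad} gives
\[
\frac{\cC(f(\cdot;\Theta_t))^4}{1+t}\lesssim\|\nabla\hR(\Theta_t)\|^2+QL^{-1/4}.
\]
Integrate over $[0,T]$, and take $L$ so large that $TQL^{-1/4}\le1$. \qed

\begin{remark}
By Proposition~\ref{prop:forward}, at any time $t\le T$ we may reset all parameters except the $a^{(l)}$ to their initial values, and the function changes by at most $QL^{-1/4}$. Moreover, our lower bound uses only $\nabla_\alpha\hR$. The theorems therefore remain true if any of the other parameters are frozen during training. In particular they hold for the compositional random feature model of \cite{EMWW}, with our initialization and input scaling.
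\end{remark}

\section{Generalization}

In this section Assumptions~\ref{as:feat} and~\ref{as:target} hold, and the constants in $\lesssim$ may depend on $B,q,\delta$. By \eqref{eq:mix},
\begin{equation}\label{eq:mixk}
\EE_\pi\|r\|^2=q\lambda,\qquad
\EE_\pi[\sigma_w(x,0)\sigma_w(x',0)]=(1-\lambda)k_0(x,x')+\lambda\,\EE\sigma(\beta)^2 .
\end{equation}

\subsection{The reference model}

We use two contraction inequalities. All $\varsigma_i,\varsigma_{ij}$ are independent uniform signs. If the $F_i:\RR\to\RR$ are $1$-Lipschitz and vanish at zero, then for every bounded $U\subset\RR^n$,
\begin{equation}\label{eq:LT}
\EE\sup_{u\in U}\Big|\sum_i\varsigma_iF_i(u_i)\Big|^2\le4\,\EE\sup_{u\in U}\Big|\sum_i\varsigma_iu_i\Big|^2
\end{equation}
by \cite[Theorem 4.12]{LT}. If real functions $F_i$ and vector functions $V_i$ on a set $U$ satisfy $|F_i(u)-F_i(u')|\le\|V_i(u)-V_i(u')\|$, then by \cite{Maurer},
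\begin{equation}\label{eq:Maurer}
\EE\sup_{u\in U}\sum_i\varsigma_iF_i(u)\le\sqrt2\,\EE\sup_{u\in U}\sum_{i,j}\varsigma_{ij}V_i(u)_j .
\end{equation}
Propagating a Rademacher bound through the depth by Gronwall's inequality, as we do next, is in the spirit of \cite{EMW}.

\begin{lemma}\label{lem:rad}
Fix weights in the event of Lemma~\ref{lem:conc}. There is $C_A$, depending only on $A,B,q$, such that the following hold.
\begin{enumerate}
\item[(a)] $\|\tf(\cdot;\alpha)\|_{L^4(\rho)}\le C_A$ whenever $\|\alpha\|\le A$.
\item[(b)] If $\ell(x,y,u)$ is $\Gamma$-Lipschitz in $u$ and $\EE\,\ell(x,y,0)^2\le\Gamma^2$, then
\[
\EE\sup_{\|\alpha\|\le A}\big|(\hE-\EE)\,\ell(x,y,\tf(x;\alpha))\big|\le C_A\Gamma\sqrt{N/n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\|\chi\|_{L^{4/3}(\rho)}\le1$. By duality, Assumption~\ref{as:feat} gives $\EE_{\pi_0}(\EE_\rho[\chi\,\sigma(b\cdot\bar x)])^2\le B^2\lambda$. With \eqref{eq:E2} and \eqref{eq:mixk}, we obtain
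\[
\mu^2\sum_l\big(\EE_\rho[\chi\,\sigma_{w_l}(x,0)]\big)^2\lesssim1 .
\]
By duality again, applied to each coordinate, $\|\mu\sum_{j<l}\alpha_j\sigma_{w_j}(\cdot,0)\|_{L^4}\lesssim A$. Hence
\[
\|y^{(l)}\|_{L^4}\lesssim A+\sum_{j<l}\mu\|\alpha_j\|\|r_j\|\,\|y^{(j)}\|_{L^4}.
\]
The coefficients sum to $\lesssim A$, so the discrete Gronwall inequality proves (a).

(b) Put $R_l^2=\EE\sup_\alpha\|\frac1n\sum_i\varsigma_iy^{(l)}(x_i)\|^2$. The Cauchy--Schwarz inequality and \eqref{eq:LT} give
\begin{align*}
R_l^2&\le A^2\mu^2\sum_{j<l}\EE\sup_\alpha\Big|\frac1n\sum_i\varsigma_i\sigma_{w_j}(x_i,y^{(j)}(x_i))\Big|^2\\
&\le A^2\mu^2\sum_{j<l}\Big(\frac2n\,\EE_\rho\,\sigma_{w_j}(x,0)^2+8B^2\|r_j\|^2R_j^2\Big).
\end{align*}
By \eqref{eq:E2} and \eqref{eq:mixk}, $\mu^2\sum_j\sigma_{w_j}(x,0)^2\lesssim N$. Since $\mu^2\sum_j\|r_j\|^2\lesssim1$, Gronwall's inequality gives $R_{L+1}^2\le C_AN/n$.

Now symmetrize and split off $\ell(x,y,0)$. The remaining process vanishes at $\alpha=0$, so removing the absolute value costs a factor of two. By \eqref{eq:Maurer}, the expectation in (b) is at most $2\Gamma/\sqrt n+4\sqrt2\,q\,\Gamma R_{L+1}$.
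\end{proof}

\subsection{Inverting the link}

A link need not be invertible or smooth. The next lemma replaces \eqref{eq:isotron}.

\begin{lemma}\label{lem:inv}
For $\nu\in(0,1/8]$ there is $\Lambda=\Lambda(\nu,B,q,\sigma)$ with the following property. For every link $\psi$ there is a function $G(u)=\EE_{\pi_1}[a(\beta,r)\sigma(\beta+r\cdot u)]$ with $\|a\|_{L^2(\pi_1)}\le\Lambda$ such that, for all $u,t\in\RR^q$,
\[
(u-\psi(t))\cdot(G(u)-t)\ge\frac14\|u-\psi(t)\|^2+\frac\nu4\|G(u)-t\|^2-2\nu\big(1+\|t\|^4+\|u\|^2\big).
\]
The same $\Lambda$ can be used for a family of admissible activations that is compact in the uniform distance.
\end{lemma}

\begin{proof}
Write $e=u-\psi(t)$. For fixed $u$, consider the vectors $v$ such that
\begin{equation}\label{eq:good}
e\cdot(v-t)-\frac\nu2\|v-t\|^2\ge\frac12\|e\|^2-\nu(1+\|t\|^4)\qquad\text{for all }t .
\end{equation}
They form a convex set. We find two of its elements.

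The map $\psi+\nu\,\mathrm{id}$ is Lipschitz and strongly monotone. It therefore has a $\nu^{-1}$-Lipschitz inverse $G_1$, and $G_1(\psi(0))=0$. For $v=G_1(u)$ we have $e=\psi(v)-\psi(t)+\nu v$. Hence
\begin{align*}
e\cdot(v-t)&\ge\|\psi(v)-\psi(t)\|^2+\tfrac\nu2\big(\|v\|^2+\|v-t\|^2-\|t\|^2\big),\\
\tfrac12\|e\|^2&\le\|\psi(v)-\psi(t)\|^2+\nu^2\|v\|^2 ,
\end{align*}
and \eqref{eq:good} follows.

For $v=u$, put $m=\psi(t)-t$, so that $v-t=e+m$ and $\|m\|\le B+2\|t\|$. The left side of \eqref{eq:good} is then at least $\frac34\|e\|^2-3\|m\|^2$. If $\|t\|$ exceeds a threshold depending on $\nu,B$, then $3\|m\|^2\le\nu\|t\|^4$. For the other $t$, we have $3\|m\|^2\le\frac14\|e\|^2$ once $\|u\|\ge u_0(\nu,B)$. So $v=u$ satisfies \eqref{eq:good} when $\|u\|\ge u_0$.

Let $\chi:\RR^q\to[0,1]$ be Lipschitz, compactly supported, and equal to $1$ on $\{\|u\|\le u_0\}$. By convexity, $G_2=\chi G_1+(1-\chi)\,\mathrm{id}$ satisfies \eqref{eq:good} at every $u$. By the Arzel\`a--Ascoli theorem, the functions $G_2-\mathrm{id}$ form a precompact set in the uniform norm as $\psi$ varies.

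It remains to approximate $G_2$. Let $V$ be the closure of the scalar functions $\EE_{\pi_1}[a\,\sigma(\beta+r\cdot u)]$, $a\in L^2(\pi_1)$, in the norm $\sup_u|F(u)|/(1+\|u\|)$. Averaging over small balls of parameters shows that $V$ contains each single neuron. Since $\sigma$ is not affine, some difference $\sigma_0=\sigma(\cdot+z_0)-\sigma$ is non-constant, and it is bounded.

By \cite[Theorem 5]{Hornik}, for a bounded non-constant $\sigma_0$, the only finite signed measure on $\RR^q$ that annihilates all functions $\sigma_0(\beta+r\cdot u)$ is zero. By the Hahn--Banach theorem, the functions $\sigma_0(\beta+r\cdot u)/(1+\|u\|)$ thus span a dense subspace of $C_0(\RR^q)$. Hence $V$ contains all bounded continuous functions. It also contains each coordinate $u_j$, because $\sigma(u_j)-\sigma(-u_j)-u_j$ is bounded.

Using a finite net of the functions $G_2-\mathrm{id}$, we obtain $G$ with a coefficient norm bounded independently of $\psi$ and with
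\begin{equation}\label{eq:approxG}
\|G(u)-G_2(u)\|\le\nu(1+\|u\|).
\end{equation}
Put $D=G(u)-G_2(u)$. Then
\[
e\cdot D\ge-\tfrac14\|e\|^2-\|D\|^2,\qquad
\tfrac\nu2\|G_2(u)-t\|^2\ge\tfrac\nu4\|G(u)-t\|^2-\tfrac\nu2\|D\|^2 .
\]
Combining these with \eqref{eq:good} and \eqref{eq:approxG} proves the inequality.

For the last assertion, construct $G$ with $\nu/2$ in place of $\nu$ in \eqref{eq:approxG}. The same coefficients then give \eqref{eq:approxG} for every activation within uniform distance $\nu/(2\Lambda)$. Take a finite subcover.
\end{proof}

\subsection{Implicit regularization}

\paragraph*{Proof of Theorem~\ref{thm:gen}}
We use a bounded number of events, and allow each to fail with a small fixed fraction of $\delta$.

\emph{Step 1: the training set.}
We use the matrix Chernoff bound \cite[Theorem 7.2.1]{Tropp}. If $X_i\succeq0$ are independent, $\|X_i\|\le N$, $\EE\sum_iX_i\preceq M$ and $\|M\|\ge N$, then
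\[
\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>2\|M\|\Big)\le2\,\dfrac{\operatorname{tr}M}{\|M\|}\,(e/4)^{\|M\|/N}.
\]
This extends to trace class operators by finite-dimensional projection. Apply it on $\cH_0$ to $X_i=\lambda^{-1}k_0(x_i,\cdot)\otimes k_0(x_i,\cdot)$. By Assumption~\ref{as:feat}, we may take $\|M\|=nB^2$ and $\operatorname{tr}M\le n(N+B^2)$. For $n\gtrsim N\ln N$, this and \eqref{eq:mixk} give $\lambda_{\max}(K)\lesssim\lambda$. Markov's inequality gives $\|y\|_n\lesssim1$. So Assumption~\ref{as:opt} holds with some $B'\lesssim1$ in place of $B$.

\emph{Step 2: the constants.}
Fix $\nu_0\in(0,1/8]$, to be chosen at the end. Let $\Lambda$ be the largest constant of Lemma~\ref{lem:inv} over the finitely many numbers $2^j\nu_0\le1/8$, $j\ge0$. Put
\begin{equation}\label{eq:T}
T=\exp\big(((\Lambda+2B)/\nu_0)^4\big),\qquad A=\sqrt{B'T}+1 .
\end{equation}
Let $\nu$ be the smallest number $2^j\nu_0$, $j\ge0$, that exceeds $\dist(f^*,\cF)$. Pick $\bar f=\psi\circ h\in\cF$ with $\|\bar f-f^*\|_{L^2}\le\nu$. By Markov's inequality, we may assume that
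\[
\|\bar f-f^*\|_n^2\lesssim\nu^2,\qquad \hE\|h\|^4\lesssim1 .
\]
Write $\tf_t=\tf(\cdot;\alpha_t)$, where $\alpha_t$ is taken from the GD path of the full network, and write $\xi=y-f^*(x)$.

\emph{Step 3: the error on the training set.}
We claim that
\begin{equation}\label{eq:train}
\|\tf_T-f^*\|_n^2\lesssim\nu .
\end{equation}
If $\nu>1/8$, this follows from $\|\tf_T-y\|_n\lesssim1$ and $\|\xi\|\le B$. Otherwise take $G$ from Lemma~\ref{lem:inv}, and set $\phi(x,u)=G(u)-h(x)$.

The two parts of \eqref{eq:mix} are mutually singular. Divide the coefficient of $G$ by $\lambda$, and that of $-h$ by $1-\lambda$. This represents $\phi$ as $\EE_\pi[a_\phi\sigma_w]$ with $\lambda\|a_\phi\|^2_{L^2(\pi)}\le\Lambda^2+2B^2$. By Theorem~\ref{thm:opt}, \eqref{eq:transfer}, \eqref{eq:dual} and \eqref{eq:T}, for large $L$ there is $t_*\le T$ such that $F=\tf_{t_*}$ satisfies
\[
\hE[(F-y)\cdot\phi(x,F)]\lesssim\nu_0 .
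\]
The function $G$ is $B\Lambda$-Lipschitz, $\|G(0)\|\le2B\Lambda$, and $\EE[\xi\,|\,x]=0$. So for $n/N$ large, Lemma~\ref{lem:rad}(b) and Markov's inequality give
\begin{equation}\label{eq:noise}
|\hE[\xi\cdot\phi(x,\tf)]|+|\hE[\xi\cdot(\tf-f^*)]|\le\nu_0\qquad\text{for all }\|\alpha\|\le A .
\end{equation}

Apply Lemma~\ref{lem:inv} with $u=F(x_i)$ and $t=h(x_i)$, and average over $i$. We have $F-\bar f=(F-y)+\xi+(f^*-\bar f)$ and $\|F\|_n\lesssim1$. Therefore, for some $C'\lesssim1$,
\[
\frac14\|F-\bar f\|_n^2+\frac\nu4\|\phi(x,F)\|_n^2\le C'\nu+\|f^*-\bar f\|_n\|\phi(x,F)\|_n .
\]
The last product is at most $\frac\nu4\|\phi(x,F)\|_n^2+\nu^{-1}\|f^*-\bar f\|_n^2$. Hence $\|F-f^*\|_n^2\lesssim\nu$.

To pass from $t_*$ to $T$, note that $\hR(\Theta_T)\le\hR(\Theta_{t_*})$. By \eqref{eq:transfer}, $\hcE(\alpha_T)\le\hcE(\alpha_{t_*})+\nu_0$ for large $L$. Now \eqref{eq:train} follows from \eqref{eq:noise} and the identity
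\[
2\hcE=\|\tf-f^*\|_n^2-2\hE[\xi\cdot(\tf-f^*)]+\|\xi\|_n^2 .
\]

\emph{Step 4: the population risk.}
For every $S>0$,
\[
\EE\|\tf_T-f^*\|^2\le\EE\min\{\|\tf_T-f^*\|^2,S^2\}+S^{-2}\,\EE\|\tf_T-f^*\|^4 .
\]
By Lemma~\ref{lem:rad}(a), the choice $S^2=(C_A+B)^4/\nu_0$ makes the last term at most $\nu_0$. The truncated loss is bounded and $2S$-Lipschitz. By Lemma~\ref{lem:rad}(b), for $n/N$ large its mean exceeds its empirical mean by at most $\nu_0$. Together with \eqref{eq:train} and Proposition~\ref{prop:forward}, this gives
\[
\cR(\Theta_T)\lesssim\nu\le\nu_0+2\dist(f^*,\cF).
\]
The implicit constant depends only on $B,q,\delta$, so we may take $\nu_0$ to be a small multiple of $\varepsilon$. Every requirement made on $n$ and $L$ has the form stated in the theorem. \qed

\section{Discrete Time Analysis}\label{sec:discrete}

We now consider $m$ steps with a constant learning rate:
\[
\Theta_{j+1}=\Theta_j-\eta\mu^2\nabla_\Theta\hR(\Theta_j),\qquad \eta=T/m .
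\]

\begin{theorem}\label{thm:discrete}
In the setting of Theorem~\ref{thm:gen}, assume also that $m\ge CP^{c_0}$. Then the same risk bound holds for $\Theta_m$.
\end{theorem}

Thus, in both corollaries, the total number of arithmetic operations can be taken polynomial in $d$, with an exponent independent of $\varepsilon$.

\begin{proof}
Keep $B'$ and $A$ from \eqref{eq:T}. By \eqref{eq:transfer}, for large $m$ we have $\eta\|\nabla\hR\|\le1$ and $\eta\|\nabla^2\hR\|\le1$ on $\cI_A$. We show by induction that $\|\vartheta_j\|^2\le B'\eta j$ for $j\le m$.

If this holds up to some $j<m$, then the segment from $\vartheta_j$ to $\vartheta_{j+1}$ lies in $\cI_A$. Taylor's formula gives
\[
\hR(\Theta_{j+1})\le\hR(\Theta_j)-\tfrac\eta2\|\nabla\hR(\Theta_j)\|^2 .
\]
Summing, we get $\sum_{i\le j}\eta\|\nabla\hR(\Theta_i)\|^2\le B'$. The Cauchy--Schwarz inequality completes the induction.

Proposition~\ref{prop:grad} now gives
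\[
\sum_{j<m}\frac{\eta\,\cC(f(\cdot;\Theta_j))^4}{1+\eta j}\lesssim1,
\qquad\text{while}\qquad \sum_{j<m}\frac\eta{1+\eta j}\ge\ln T .
\]
So the iterates stay in $\cI_A$, their empirical risk does not increase, and one of them has $\cC\lesssim(\ln T)^{-1/4}$. These are the only properties of the path used in the proof of Theorem~\ref{thm:gen}.
\end{proof}

\section{Conclusion}

The reduction to random features found in \cite{EMWW} depends on the layers not reading the running output. Once a vanishing fraction of them do, the same network and algorithm learn classes that are beyond every kernel method and, with suitable features, beyond two-layer networks. The parameters still stay within $O(L^{-1/2})$ of their initial values. Hence closeness to a compositional random feature model does not imply the statistical limitations of random features.

Two problems remain open. The first is the dependence on the accuracy. Our stopping time \eqref{eq:T} is exponential because the stable window shrinks during training, and the constant in Lemma~\ref{lem:rad} is exponential in that time. We do not know whether either loss is real. The second is the dense Gaussian initialization. Theorem~\ref{thm:opt} applies to it, but the output channel then learns faster than the input features, and our argument no longer gives dimension-free constants for the risk.

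\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

The two bounds in \eqref{eq:E1} follow from Markov's inequality and Kolmogorov's maximal inequality, each with failure probability $\delta/3$.

Let $Z_j$ be the supremum over $v,v'$ of the left side of \eqref{eq:E2}, for the window of length $j$. It is the norm of a sum of $j$ independent centered terms, so $(Z_j)$ is a submartingale. By Doob's inequality, $\max_jZ_j\le3\EE Z_L/\delta$ with probability at least $1-\delta/3$. It remains to bound $\EE Z_L$.

On the square $|p|,|p'|\le H\|w_l\|$, the map $(p,p')\mapsto\sigma(p)\sigma(p')$ is Lipschitz with constant $\Gamma_l=2B^2H(1+\|w_l\|)$. Symmetrize, split off the value at $v=v'=0$, and apply \eqref{eq:Maurer} with $V_l(v,v')=\Gamma_l(w_l\cdot v,w_l\cdot v')$. This gives
\[
\EE Z_L\lesssim\sqrt L+H\,\EE\Big(\sum_l\Gamma_l^2\|w_l\|^2\Big)^{1/2}\lesssim H^2P^2\sqrt L ,
\]
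as required. \qed

\section{Proofs for the examples}\label{app:examples}

\subsection{The hierarchies \eqref{eq:hier}}

View $f$ as a function of $t=h(x)$, and let $\Delta$ denote the difference between two arguments. Since $\psi_j$ is a link,
\[
\Delta f_j\,\Delta t_j\ge(\Delta f_j)^2-|\Delta f_j||\Delta\chi_j|
\ge\frac12(\Delta f_j)^2-\frac{B^2}2\sum_{i<j}(\Delta f_i)^2 .
\]
Define $\omega_j=2+B^2\sum_{i>j}\omega_i$ by backward recursion. Then $\sum_j\omega_j\Delta f_j\,\Delta t_j\ge\|\Delta f\|^2$. So $f$ is a link applied to $(\omega_jh_j)_{j\le q}$, with constants depending only on $B$ and $q$.

\subsection{Proof of Corollary~\ref{cor:index}}

Write $\sigma(z)=z/2+\sigma_e(z)$. Then $\sigma_e$ is even and $|\sigma_e(z)|\le Bz^2/2$. For $b$ uniform on $\Sph^{d-1}$ we have $\|\EE[a(b)b]\|\le\|a\|_{L^2}/\sqrt d$ and $\EE(b\cdot x)^4\le3/d^2$. So $h=\EE[a(b)\sigma(b\cdot x)]$ satisfies
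\[
\|h\|_{L^4(\rho)}\le\Big(\frac B{2d}+\frac{\sqrt3B}{2d}\Big)\|a\|_{L^2}\le2B\sqrt\lambda\,\|a\|_{L^2}.
\]
Also $k_0(x,x)\le B^2/d$, so we may take $N=B^2d$. By symmetry, $\EE[(\theta\cdot b)\sigma(b\cdot x)]=\theta\cdot x/(2d)$, and hence $\|\sqrt d\,Wx\|_{\cH_0}\le2d\|W\|_F$. After enlarging $B$, all assumptions of Theorem~\ref{thm:gen} hold, $f^*\in\cF$, and $P=O(d^2)$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Let $Y_{j,i}$, $i\le D_j$, be an orthonormal basis of the spherical harmonics of degree $j$. For $d\ge3$ the dimension $D_j$ increases with $j$, and for fixed $j$ it is of order $d^j$. Let $\hat F_j$ be the coefficients of a function $F$ in the orthonormal polynomials of the law of $\sqrt d\,x_1$. The addition formula gives
\begin{equation}\label{eq:add}
F(\sqrt d\,x'\cdot x)=\sum_j\frac{\hat F_j}{\sqrt{D_j}}\sum_{i\le D_j}Y_{j,i}(x')Y_{j,i}(x).
\end{equation}
All moments of $\sqrt d\,x_1$ converge to the Gaussian moments. So if $F$ is continuous with at most linear growth, $\hat F_j$ converges to its $j$-th normalized Hermite coefficient as $d\to\infty$.

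Choose $\chi_0,\dots,\chi_k\in C_c^\infty(\RR)$ whose Hermite coefficients of degrees $0,\dots,k$ form the identity matrix. For large $d$ there are then unique numbers $\kappa_i(d)$ such that
\[
\sigma_{k,d}(z)=\ln(1+e^z)+\sum_{i\le k}\kappa_i(d)\chi_i(z)
\qquad\text{has}\qquad \hat\sigma_j=\sqrt{D_j/D_k}\quad(j\le k).
\]
These numbers converge as $d\to\infty$. The activations and their limit satisfy our assumptions with a common $B$, and they form a compact family. The proof of Theorem~\ref{thm:gen} depends on $\sigma$ only through $B$ and $\Lambda$. By Lemma~\ref{lem:inv}, its constants are therefore uniform in $d$.

In the rest of this proof, constants may depend on $k$. By \eqref{eq:add}, the map from a coefficient $a$ to its function $h$ multiplies the degree $j$ component by $\hat\sigma_j/\sqrt{D_j}$. This factor equals $D_k^{-1/2}$ for $j\le k$, and its modulus is $\lesssim D_j^{-1/2}$ for all $j$. In particular, polynomials of degree at most $k$ satisfy $\|h\|_{\cH_0}\le\sqrt{D_k}\|h\|_{L^2}$.

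To check the $L^4$ bound, split $a$ and $h=h'+h''$ into degrees $<2k$ and $\ge2k$. A harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L^4}\le3^{j/2}\|Y\|_{L^2}$ \cite{Beckner}. Hence $\|h'\|_{L^4}\lesssim d^{-k/2}\|a\|_{L^2}$. Since $k_0(x,x)\lesssim1$, we also have
\[
\|h''\|_{L^4}^2\le\|h''\|_{L^2}\|h''\|_\infty\lesssim D_{2k}^{-1/2}\|a\|_{L^2}^2\lesssim d^{-k}\|a\|_{L^2}^2 .
\]
So, after enlarging $B$, Theorem~\ref{thm:gen} applies with $f^*\in\cF$ and $N,P=O(d^k)$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Let $F(z)=z_+$, and fix an even $j>p$. The $j$-th Hermite coefficient $\kappa$ of $F$ is non-zero. Indeed, for a standard Gaussian $Z$, two integrations by parts give $\EE[Z_+\mathrm{He}_j(Z)]=\mathrm{He}_{j-2}(0)/\sqrt{2\pi}\ne0$.

For a function on $\Sph^{d-1}\times\Sph^{d-1}$, call the matrix of its coefficients on the products $Y_{j,i}(x')Y_{j,i'}(x'')$ its \emph{block}. By \eqref{eq:add}, the block of $F(\sqrt d\,x'\cdot x'')$ is $\hat F_jD_j^{-1/2}I$. So a function whose block has rank at most $d^p$ is at squared $L^2$ distance at least
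\begin{equation}\label{eq:rank}
\hat F_j^2\,(1-d^p/D_j)
\end{equation}
from $F(\sqrt d\,x'\cdot x'')$. This quantity tends to $\kappa^2$ as $d\to\infty$.

For (a), let $\Pi_V$ be the orthogonal projection onto $V$. The function $(\theta,x)\mapsto\Pi_Vf_\theta(x)$ is a sum of at most $d^p$ products of a function of $\theta$ and a function of $x$. So \eqref{eq:rank} applies.

For (b), write $x=(\varrho'x',\varrho''x'')$, where $x',x''$ are independent, uniform on $\Sph^{d-1}$, and independent of the radii. Given the radii, the target is $2\varrho'\varrho''F(\sqrt d\,x'\cdot x'')$. Each neuron depends only on $v'\cdot x'$ and $v''\cdot x''$, for some unit vectors $v',v''$. It is thus invariant under the rotations of $x'$ that fix $v'$, and separately under those of $x''$ that fix $v''$. The harmonics of degree $j$ invariant under such a group form a line, so the block of a neuron has rank at most one.

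The block of the network therefore has rank at most $d^p$. Its conditional squared error is at least $(2\varrho'\varrho'')^2$ times \eqref{eq:rank}. Since $(\varrho')^2$ has the $\mathrm{Beta}(d/2,d/2)$ law, $\EE(2\varrho'\varrho'')^2=d/(d+1)$. Both claims follow with $\varepsilon_p=\kappa^2/2$. The last identity also shows that the quadratic in (b) has $L^2$ norm at most one, so Corollary~\ref{cor:poly} applies to this target. \qed

\end{document}
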